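# Best-Case Prediction Exponents in an Additive Functional Model with Hölder Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the additive functional model, Wang and Ruppert obtained the minimax prediction rate $n^{-2r/(2r+1)}$ under the hypothesis that the eigenvalues of a certain kernel decay like $k^{-2r}$. This paper determines how large the decay exponent $r$ can be. The unknown surface lies in a Sobolev ball of integer order $m\ge2$, as for thin-plate splines, and the errors are Gaussian. If the predictor has $\alpha$-Hölder paths and marginal densities, then $r\le m/\alpha$, and no method has worst-case risk $o(n^{-2m/(2m+\alpha)})$. For each $0<\alpha<1$ we construct one predictor that attains this rate, up to a factor $n^{o(1)}$, for all $m$ at once. It has a joint density at almost every finite set of times. For nondeterministic Gaussian predictors with $\alpha$-Hölder paths, and for a wider class, we prove the stronger bound $r\le m-1+1/\alpha$. This exponent is also attained.

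*Keywords*: Functional regression, minimax lower bound, occupation measure, reproducing kernel Hilbert space, thin-plate spline.

## 1 Introduction

Rates of convergence in functional regression are usually expressed through the eigenvalues of an operator that combines the law of the predictor with the smoothness of the unknown function. For the functional linear model, see [20] and [3]. In that model the decay can be arbitrarily fast, and a Gaussian predictor of finite rank gives the rate $1/n$.

A nonlinear alternative was proposed in [12] and [14]. Let $X$ be a real process with continuous paths on $[0,1]$. One observes $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$, where
$$
Y=\eta_{F_0}(X)+\epsilon,\qquad \eta_F(X)=\int_0^1F\big(t,X(t)\big)\,dt. \tag{1}
$$
We take $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$, independent of $X$. Wang and Ruppert [19] call (1) the additive functional model. They place $F_0$ in a reproducing kernel Hilbert space (RKHS) and form a kernel $C$ from the reproducing kernel and the two-point laws of $X$. Assuming that its eigenvalues satisfy $\rho_k\asymp k^{-2r}$, together with a fourth-moment condition, they obtain the rate $n^{-2r/(2r+1)}$. The upper bound was extended to functional responses in [16]. The general theory of kernel ridge regression [4, 13] gives it without the moment condition when the kernel is bounded.

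In all of this work $r$ is a hypothesis. We ask how large it can be, that is, how far the rate can be improved by the most favorable predictor process. To our knowledge, the earlier work gives no such limit.

We use the spaces behind the thin-plate splines of [19]. For an integer $m\ge2$, let $\mathcal H=H^m(\mathbb R^2)$ with
$$
\|F\|^2=\sum_{i+j\le m}\iint(\partial_t^i\partial_x^jF)^2\,dt\,dx .
$$
This is an RKHS, and $\|F\|_\infty\le\kappa\|F\|$ for a constant $\kappa$. Hence $\eta_F(X)=\langle F,\mu_X\rangle$ for some $\mu_X\in\mathcal H$ with $\|\mu_X\|\le\kappa$. The eigenvalues considered in [19] are the eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of
$$
C=\mathbb E(\mu_X\otimes\mu_X).
$$
If $X$ takes values in $[0,1]$, using $H^m([0,1]^2)$ with any equivalent norm changes them only by bounded factors.

The minimax excess risk is
$$
\mathfrak M_n=\inf_{\tilde\eta}\sup_{\|F_0\|\le1}\mathbb E\big\{\tilde\eta(X_{n+1})-\eta_{F_0}(X_{n+1})\big\}^2 .
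$$
Here $X_{n+1}$ is a new copy of $X$, and the infimum is over all prediction rules, including those that know the law of $X$. To avoid assuming regular decay, put
$$
r(X)=\sup\{r:\rho_k=O(k^{-2r})\},\qquad \gamma(X)=\sup\{\gamma:\mathfrak M_n=O(n^{-\gamma})\}.
$$
These are related by $\gamma(X)=2r(X)/(2r(X)+1)$.

Our main result is that, among processes with $\alpha$-Hölder paths, $0<\alpha\le1$,
$$
\max_{X\text{ with marginal densities}}r(X)=\frac m\alpha,
\qquad
\max_{X\text{ Gaussian, not deterministic}}r(X)=m-1+\frac1\alpha. \tag{2}
$$
So, unlike in the linear model, the exponent $\gamma(X)$ stays away from one on these classes. The best exponent, $2m/(2m+\alpha)$, is formally that of nonparametric regression in dimension $\alpha$. Roughness can multiply the effective smoothness $m$ by $1/\alpha$, but for a Gaussian predictor it can add at most $1/\alpha-1$.

Section 2 states the two lower bounds on the risk. Section 3 presents the processes that attain them. Section 4 discusses what remains open, and Section 5 contains the proofs.

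## 2 Minimax Lower Bounds

We first record the known link between eigenvalues and risk. Let $\widehat F_\lambda$ be the regularized estimate that minimizes
$$
\frac1n\sum_{i=1}^n\{Y_i-\eta_F(X_i)\}^2+\lambda\|F\|^2 .
$$

**Proposition 2.1.** *There are constants $c_1,c_2>0$, depending only on $m$ and $\sigma$, such that for all $n,k\ge1$ and $\lambda\ge1/n$,*
$$
c_1\min\Big(\rho_k,\frac kn\Big)\le\mathfrak M_n\le\sup_{\|F_0\|\le1}\mathbb E\,\eta_{\widehat F_\lambda-F_0}(X_{n+1})^2\le c_2\Big(\lambda+\frac1n\sum_j\frac{\rho_j}{\rho_j+\lambda}\Big). \tag{3}
$$
*Consequently $\gamma(X)=2r(X)/(2r(X)+1)$, read as $1$ when $r(X)=\infty$.*

We use the following conditions.

**(A1)** For a given $\alpha\in(0,1]$, the constant $[X]_\alpha=\sup_{t\ne t'}|X(t)-X(t')|/|t-t'|^\alpha$ is almost surely finite.

**(A2)** For almost every $t$ in some interval of positive length, $X(t)$ has a Lebesgue density.

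**(A3)** We can write $X(t)=G\big(Za(t)+R(t)\big)$. Here $G$ is continuously differentiable with $G'>0$, the function $a\not\equiv0$ is continuous and nonrandom, $R$ is a continuous process, and the scalar $Z$ has a conditional density given $R$.

Condition (A2) is weaker than the existence of the two-point densities used in [19]. Some such condition is needed, since $C$ has finite rank when $X$ takes finitely many values. No moments of $[X]_\alpha$ and no bounds on the densities are assumed.

**Theorem 2.2.** *Under (A1) and (A2) there is $c>0$, depending on $m$, $\alpha$ and the law of $X$, such that for all $k\ge1$,*
$$
\sum_{j>k}\rho_j\ge c\,k^{1-2m/\alpha},\qquad \rho_k\ge c\,k^{-(2m+1)/\alpha}. \tag{4}
$$
*Consequently $r(X)\le m/\alpha$, and*
$$
\limsup_{n\to\infty}n^{\frac{2m}{2m+\alpha}}\,\mathfrak M_n>0,\qquad
\liminf_{n\to\infty}n^{\frac{2m+1}{2m+1+\alpha}}\,\mathfrak M_n>0 .
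$$

Condition (A3) covers the usual models for functional predictors. It holds for every continuous Gaussian process that is not deterministic: take $Z=X(t_0)$ with positive variance, and regress $X$ on $Z$. It holds for a continuous process expanded in continuous basis functions with independent scores, as soon as one score has a density. It is also preserved by the smooth transformations commonly used to map $X$ into $[0,1]$.

**Theorem 2.3.** *Under (A1) and (A3), $r(X)\le m-1+1/\alpha$.*

The two bounds differ by $(m-1)(1/\alpha-1)$, which is positive when $\alpha<1$. The additional obstruction in Theorem 2.3 comes from local maxima. Under (A3), independent curves reach different heights in a short time window. A bump placed at the top of one curve is then invisible to every lower curve. This yields triangular matrices, whose determinants bound the singular values from below.

If $\rho_k\asymp k^{-2r}$, as in [19], then $r=r(X)$ and (3) gives $\mathfrak M_n\asymp n^{-2r/(2r+1)}$. In that case the restrictions on $r$ bound the risk from below at every sample size.

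## 3 Predictors Attaining the Bounds

### 3.1 Construction

To reach $m/\alpha$, different sample paths must be very hard to distinguish by integrating a smooth surface. We arrange that they visit the same heights, at times that share many moments. The construction combines self-affine curves, as in [10] and [2], with Prouhet's partition of the integers into classes with equal power sums [15].

Let $q\ge2$, let $N$ be a positive multiple of $q^q$, and let $\mathrm{ds}(l)$ be the sum of the base-$q$ digits of $l$. For an angle $\theta$, define a continuous piecewise linear map $T_\theta:[0,1]\to[0,1]$ as follows. Cut $[0,1]$ into $N+1$ equal intervals, numbered $0,\dots,N$. On interval $l<N$, the map is a tent that rises from $0$ to $1$ and returns to $0$. Its apex is at the relative position
$$
a_l(\theta)=\tfrac12+\tfrac14\cos\big(\theta+2\pi\,\mathrm{ds}(l)/q\big).
$$
On the last interval the map rises linearly from $0$ to $1$.

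Fix $0<\alpha<1$ and put $b_j=2^j$ for $j\ge1$. Choose integers $q_j\ge2$ tending to infinity slowly, and positive multiples $N_j$ of $q_j^{q_j}$, such that
$$
N_j+1\asymp b_j^{1/\alpha-1}/j. \tag{5}
$$
Write $T_{j,\theta}$ for the map with parameters $q_j,N_j$. Let $\Theta_j$ be a fixed list of $2b_j$ angles. For each binary word $w$ of length $|w|=j-1$, draw $\theta_w$ uniformly from $\Theta_j$, independently over all words.

Define random curves by
$$
X_w=S_w\circ T_{j,\theta_w},\qquad
S_w\Big(\frac{d+s}{b_j}\Big)=\frac{d+X_{w\bar d}(s)}{b_j}, \tag{6}
$$
where $d=0,\dots,b_j-1$, $s\in[0,1]$, and $w\bar d$ is $w$ followed by the digit $d\bmod2$. Thus $S_w$ is a staircase of curves from the next level, and $X_w$ runs up and down that staircase.

To solve (6), set $X_w(t)=t$ for all words of a given large length, and let that length tend to infinity. Level $j$ contracts uniform distances by $1/b_j$, so the approximations converge uniformly. Each limit is continuous, with $X_w(0)=0$ and $X_w(1)=1$. Our predictor is $X=X_\emptyset$.

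### 3.2 Rate of convergence

**Theorem 3.1.** *Let $0<\alpha<1$. The lists $\Theta_j$ can be chosen so that the following hold.*

*(a) $X$ takes values in $[0,1]$, and $[X]_\alpha$ is bounded by a constant.*

*(b) For every $d$ and almost every $(t_1,\dots,t_d)$, the vector $(X(t_1),\dots,X(t_d))$ has a density.*

*(c) For every integer $m\ge2$,*
$$
\rho_k=k^{-2m/\alpha+o(1)},\qquad \mathfrak M_n=n^{-\frac{2m}{2m+\alpha}+o(1)} .
$$
*The estimate $\widehat F_\lambda$ with $\lambda=n^{-2m/(2m+\alpha)}$ attains this exponent.*

By (b), the bound $m/\alpha$ cannot be lowered by assuming the two-point densities of [19], or even densities of all orders.

**Theorem 3.2.** *Let $0<\alpha\le1$ and $Z\sim N(0,1)$. There is a nonrandom $\alpha$-Hölder function $\phi$ such that the Gaussian process $X(t)=Z+\phi(t)$ has $r(X)=m-1+1/\alpha$ for every integer $m\ge2$.*

The four theorems prove (2). For $\alpha=1$, Theorem 3.2 supplies the example for both maxima. For the choice $m=2$ made in the numerical work of [19], the largest values of $\gamma(X)$ are as follows.

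| Class of $\alpha$-Hölder predictors | $\alpha=1$ | $\alpha=1/2$ | $\alpha=1/4$ |
|---|---|---|---|
| With marginal densities | $4/5$ | $8/9$ | $16/17$ |
| Gaussian, not deterministic | $4/5$ | $6/7$ | $10/11$ |

Theorem 3.2 uses the classical principle that rough paths can have smooth occupation densities [8], in the form of averaging along a curve [5]. The relevant quantity is the decay of $\int e^{i\xi\phi(t)}dt$. Every decay exponent below $1/(2\alpha)$ holds for a prevalent set of $\alpha$-Hölder paths [7], and exponents of order $1/\alpha$ are obtained for Weierstrass functions in [11]. We use an estimate of this type only as a tool, and prove the version needed in Lemma 5.2.

The results also show that the two-point laws in the theory of [19] cannot be replaced by the mean and covariance. Consider the Gaussian process with the same mean and covariance as the process of Theorem 3.1. By Kolmogorov's criterion it is Hölder of every order below $\alpha$. Its exponent is therefore at most $m-1+1/\alpha$, which is less than $m/\alpha$.

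### 3.3 The fourth-moment condition

The upper bound in [19] assumes that
$$
\mathbb E\,\eta_F(X)^4\le c\,\{\mathbb E\,\eta_F(X)^2\}^2 \tag{7}
$$
for all square integrable $F$. We use (3) instead because (7) never holds for the predictors considered here.

**Proposition 3.3.** *Under (A2), there is no constant $c$ for which (7) holds for all smooth compactly supported $F$.*

## 4 Discussion

We have found the largest decay exponent allowed by a given Hölder regularity, both in general and for Gaussian predictors. The lower bounds apply to broad classes of processes. The examples are designed to be extremal and are not proposed as models for data. Since the law of $X$ also defines the loss, fast prediction here does not imply accurate recovery of $F_0$.

Three questions remain. First, we do not know whether the factor $n^{o(1)}$ in Theorem 3.1 can be removed by some process satisfying (A1) and (A2). Second, without regular decay of the eigenvalues, the sharp exponents bound the risk from below only along a sequence of sample sizes. Theorem 2.2 gives a weaker bound for all $n$, which we do not claim is sharp. Third, the example in Theorem 3.2 has singular two-point laws. Gaussian predictors with two-point densities obey Theorem 2.3, but their best exponent may be smaller.

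## 5 Proofs

The letters $c,c_1,c_2$ denote positive constants whose values may change. Functions in $\mathcal H$ with disjoint supports are orthogonal. We use the principal component identity
$$
\sum_{j>k}\rho_j=\min_{\dim V\le k}\mathbb E\,\mathrm{dist}(\mu_X,V)^2, \tag{8}
$$
where $V$ ranges over linear subspaces of $\mathcal H$. Throughout, $\varphi\not\equiv0$ is a smooth function with $0\le\varphi\le1$ and compact support in $(0,1)^2$.

### 5.1 Proof of Proposition 2.1

Assume $\rho_k>0$, and let $e_j$ be orthonormal eigenvectors of $C$. Put $\delta^2=\min(\rho_k/k,\sigma^2/n)$ and
$$
F_\omega=\delta\sum_{j\le k}\omega_j\rho_j^{-1/2}e_j,\qquad\omega\in\{0,1\}^k .
$$
Then $\|F_\omega\|\le1$. The squared prediction distance between two such surfaces is $\delta^2$ times their Hamming distance. Neighbors have Kullback–Leibler divergence $n\delta^2/(2\sigma^2)\le1/2$. Assouad's lemma [18, Theorem 2.12] gives $\mathfrak M_n\ge ck\delta^2$.

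For a well-specified linear model with feature norm at most $\kappa$ and noise variance $\sigma^2$, Theorem 1 of [13] bounds the expected excess risk of ridge regression by
$$
\Big(1+\frac{\kappa^2}{\lambda n}\Big)^2\lambda\|F_0\|^2+\Big(1+\frac{\kappa^2}{\lambda n}\Big)\frac{\sigma^2}n\sum_j\frac{\rho_j}{\rho_j+\lambda}.
$$
It is stated in finite dimension, and extends to $\mathcal H$ by projecting on the leading eigenvectors and applying Fatou's lemma. This proves (3).

If $\rho_k=O(k^{-2r})$ with $r>1/2$, the sum in (3) is $O(\lambda^{-1/(2r)})$. This bound also holds with $r=1/2$ for every $X$, because $\sum\rho_j\le\kappa^2$. Taking $\lambda=n^{-2r/(2r+1)}$ gives $\gamma(X)\ge2r(X)/(2r(X)+1)$.

Conversely, suppose $\mathfrak M_n=O(n^{-\gamma})$ with $0<\gamma<1$. Take $n=\lfloor ck^{1/(1-\gamma)}\rfloor$ with $c$ small. The minimum in (3) must then be $\rho_k$, so $\rho_k=O(k^{-\gamma/(1-\gamma)})$. Finally, (3) with $k=1$ gives $\gamma(X)\le1$. ∎

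### 5.2 Proof of Theorem 2.2

Let $I_0$ be the interval in (A2). Choose $L$ so that $\mathcal E=\{[X]_\alpha\le L\}$ has positive probability. The measure
$$
B\mapsto\mathbb E\Big\{1_{\mathcal E}\int_{I_0}1_B(t,X(t))\,dt\Big\}
$$
has a nonzero integrable density $p$.

For a large integer $N$, put $h=|I_0|/N$ and tile $I_0\times\mathbb R$ with rectangles $Q$ of width $h$ and height $h^\alpha$. Let $\varphi_Q$ be the rescaled copy of $\varphi$ on $Q$, and put $\eta_Q=1_{\mathcal E}\,\eta_{\varphi_Q}(X)$. Then
$$
\|\varphi_Q\|^2\le ch^{1+\alpha-2m},\qquad \eta_Q\ge0,\qquad\sum_Q\eta_Q\le1 .
$$

Let $p_h$ be the step function equal to $\int\varphi_Qp\big/\int\varphi_Q$ on $Q$. The operators $p\mapsto p_h$ are uniformly bounded on $L_1$ and converge to the identity on continuous functions with compact support. Hence $p_h\to p$ in $L_1$. Since $p$ lies between two positive constants on a set of positive area, for all small $h$ there is a family $\mathcal Q$ with
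$$
|\mathcal Q|\asymp h^{-1-\alpha},\qquad \mathbb E\eta_Q\asymp h^{1+\alpha}\quad\text{uniformly over }Q\in\mathcal Q .
$$

Consider the positive semidefinite matrix $M=(\mathbb E\eta_Q\eta_{Q'})_{Q,Q'\in\mathcal Q}$. Its entries are nonnegative, and row $Q$ sums to at most $\mathbb E\eta_Q$. Thus its largest eigenvalue satisfies $\lambda_1(M)\le c_1h^{1+\alpha}$. On $\mathcal E$, at most $(L+2)/h$ of the $\eta_Q$ are nonzero. By the Cauchy–Schwarz inequality,
$$
\operatorname{tr}M\ge\frac h{L+2}\,\mathbb E\Big(\sum_{Q\in\mathcal Q}\eta_Q\Big)^2\ge c_2h .
$$

Given a large $k$, take the smallest $N$ with $kc_1h^{1+\alpha}\le c_2h/2$. Then $h\asymp k^{-1/\alpha}$, and
$$
\sum_{j>k}\lambda_j(M)\ge\frac{c_2h}2,\qquad\lambda_k(M)\ge\frac{c_2h}{2|\mathcal Q|}\ge ch^{2+\alpha}.
$$
The $\varphi_Q$ are orthogonal, so the min–max principle gives $\rho_j\ge ch^{2m-1-\alpha}\lambda_j(M)$. This proves (4) for large $k$, and hence for all $k$ after decreasing $c$.

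The first bound in (4) implies $\limsup_k k^{2m/\alpha}\rho_k>0$. Apply (3) along a corresponding subsequence, with $n=\lceil k^{1+2m/\alpha}\rceil$, to obtain the first risk bound. For the second, take $k=\lceil n^{\alpha/(2m+1+\alpha)}\rceil$. ∎

### 5.3 Proof of Theorem 2.3

Put $r_*=m-1+1/\alpha$ and fix $0<\varepsilon<1/3$. Changing the signs of $Z$ and $a$ if necessary, choose a closed interval $I_0$ on which $a>0$. Write $p(z\mid R)$ for the conditional density of $Z$. For large $L$, the event
$$
\mathcal E=\{|Z|\le L,\ \|R\|_\infty\le L,\ p(Z\mid R)\le L,\ [X]_\alpha\le L\}
$$
has positive probability.

Let $W\subset I_0$ be a closed interval and $\psi$ a continuous function. When $\|R\|_\infty\le L$, the difference quotients of $z\mapsto\max_W\{G(za+R)-\psi\}$ on $[-L,L]$ are bounded below by a positive constant that does not depend on $R$, $W$ or $\psi$. Conditioning on $R$ therefore gives
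$$
\mathbb P\big(\mathcal E,\ \max_W(X-\psi)\in J\big)\le c|J|\quad\text{for every interval }J. \tag{9}
$$

*Step 1: there are many approximate local maxima.* Cut $I_0$ into $N=2^j$ closed intervals $I_1,\dots,I_N$ of length $h=|I_0|/N$, and put $M_i=\max_{I_i}X$. Call an index $1<i<N$ *$\Lambda$-exposed* if $\mathcal E$ occurs and
$$
\max(M_{i-1},M_{i+1})\le M_i+\Lambda h .
$$
Let $P_j(\Lambda)$ be the number of such indices. We claim that, for some $\Lambda\ge1$,
$$
\mathbb EP_j(\Lambda)\ge N^{1-\varepsilon}\quad\text{for infinitely many }j. \tag{10}
$$

Since $P_j(\Lambda)\ge P_j(0)$, we may assume that $\mathbb EP_j(0)<N^{1-\varepsilon}$ for all large $j$. Put $\beta=\varepsilon/2$ and
$$
D_j=1_{\mathcal E}\,\frac1N\sum_{i<N}\big|N(M_{i+1}-M_i)\big|^\beta .
$$
On $\mathcal E$, the sequence $(M_i)$ splits into at most $2(P_j(0)+1)$ monotone runs, with consecutive runs sharing one index. Indeed, a stretch with no interior weak local maximum consists of at most one nonincreasing run followed by one nondecreasing run.

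The maxima at level $j-1$ are $M_i'=\max(M_{2i-1},M_{2i})$. If the indices $2i-1,\dots,2i+2$ lie in one run, then $M'_{i+1}-M'_i$ equals $M_{2i+2}-M_{2i}$ for a nondecreasing run and $M_{2i+1}-M_{2i-1}$ for a nonincreasing run. So all but at most three increments of each run fall into disjoint pairs of equal sign, and the sums of these pairs are distinct increments of level $j-1$. For $x,y\ge0$, concavity gives
$$
\frac{(Nx)^\beta+(Ny)^\beta}N\le\frac{\{(N/2)(x+y)\}^\beta}{N/2}.
$$
Each unpaired increment has size at most $L$. Hence
$$
D_j\le D_{j-1}+6\,(P_j(0)+1)\,L^\beta N^{\beta-1}.
$$
The last term has expectation $O(2^{-j\varepsilon/2})$, so $\sup_j\mathbb ED_j<\infty$.

On $\mathcal E$, an interior index that is not $\Lambda$-exposed is adjacent to an increment of size more than $\Lambda h$. Markov's inequality now gives
$$
\mathbb EP_j(\Lambda)\ge(N-2)\,\mathbb P(\mathcal E)-2N(\Lambda|I_0|)^{-\beta}\,\mathbb ED_j .
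$$
This is at least $N\mathbb P(\mathcal E)/2$ when $\Lambda$ and $j$ are large, which proves (10).

*Step 2: the maxima are separated.* Fix such a $\Lambda$ and a large $j$ satisfying (10). For $1<i<N$, put
$$
W_i=I_{i-1}\cup I_i\cup I_{i+1},\qquad\psi_i(t)=3\Lambda\,\mathrm{dist}(t,I_i),\qquad U_i(X)=\max_{W_i}(X-\psi_i).
$$
If $i$ is exposed, then $X\le M_i+\Lambda h$ on $W_i$, while $U_i(X)\ge M_i$. So every maximizer lies within $h/3$ of $I_i$.

Draw $N$ independent copies $X_1,\dots,X_N$. Let $n_i$ be the largest size of a subfamily for which $i$ is exposed and the values of $U_i$ are pairwise at least $h$ apart.

Cut $\mathbb R$ into half-open bins $J$ of length $h$, and let $p_J=\mathbb P(i\text{ is exposed},\,U_i(X)\in J)$. By (9), $Np_J$ is bounded. Thus some copy with $i$ exposed falls in $J$ with probability $1-(1-p_J)^N\ge cNp_J$. Keeping alternate bins shows that $n_i$ is at least half the number of occupied bins. Therefore
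$$
\sum_i\mathbb En_i\ge cN\,\mathbb EP_j(\Lambda)\ge cN^{2-\varepsilon}.
$$
Let $\mathcal I=\{i:n_i\ge N^{1-2\varepsilon}\}$. Since $\sum_in_i\le N|\mathcal I|+N^{2-2\varepsilon}$, for large $N$ we have
$$
\mathbb E|\mathcal I|\ge cN^{1-\varepsilon}. \tag{11}
$$

*Step 3: a triangular matrix.* Fix $i\in\mathcal I$. List a corresponding subfamily $X_{(1)},\dots,X_{(n_i)}$ in increasing order of $U_i$, and let $t_l$ be a maximizer for $X_{(l)}$. Put $\ell=h/(12\Lambda)$.

Rescaling a fixed bump gives $F_l\ge0$ with $\|F_l\|=1$, supported in the square of half-side $\ell$ centered at $(t_l,X_{(l)}(t_l))$. We may arrange that $F_l\ge c\ell^{m-1}$ on the concentric square of half-side $\ell/2$. The support of $F_l$ lies in the interior of $W_i\times\mathbb R$, and on it
$$
|x-\psi_i(t)-U_i(X_{(l)})|\le(1+3\Lambda)\ell\le h/3 .
$$
Hence the supports are disjoint, and the graph of $X_{(l')}$ misses the support of $F_l$ whenever $l'<l$. By the Hölder bound, the graph of $X_{(l)}$ stays in the smaller square for a time at least $c\ell^{1/\alpha}$.

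It follows that the matrix $A_i=(\langle F_l,\mu_{X_{(l')}}\rangle)_{l,l'}$ is triangular, with diagonal entries at least $\delta=cN^{-r_*}$. Let $s_1\ge s_2\ge\cdots$ be its singular values. Bessel's inequality gives $s_1\le\kappa\sqrt N$. With $k=\lfloor N^{1-3\varepsilon}\rfloor$,
$$
\delta^{n_i}\le|\det A_i|\le(\kappa\sqrt N)^{2k}\,s_{2k}^{\,n_i-2k}.
$$
Since $k/n_i\le N^{-\varepsilon}$, for large $N$ this yields
$$
s_{2k}\ge\delta\Big(\frac\delta{\kappa\sqrt N}\Big)^{2k/(n_i-2k)}\ge\frac\delta2 .
$$

*Step 4: summing over windows.* Let $V$ be a subspace of dimension at most $k$, with orthogonal projection $\Pi$. The matrix $(\langle F_l,\Pi\mu_{X_{(l')}}\rangle)$ has rank at most $k$. By the Eckart–Young theorem,
$$
\sum_{l,l'}\langle F_l,\mu_{X_{(l')}}-\Pi\mu_{X_{(l')}}\rangle^2\ge\sum_{l>k}s_l^2\ge k\delta^2/4 .
$$
The bumps belonging to indices $i\in\mathcal I$ in one residue class modulo $3$ form an orthonormal family. Applying Bessel's inequality to each class gives
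$$
3\sum_{l=1}^N\mathrm{dist}(\mu_{X_l},V)^2\ge|\mathcal I|\,k\delta^2/4 .
$$
Take expectations and use (8) and (11). For infinitely many $N$,
$$
\sum_{l>k}\rho_l\ge c\,kN^{-2r_*-\varepsilon}.
$$
If $\rho_l=O(l^{-2r})$ with $r>1/2$, the left side is $O(k^{1-2r})$. Hence $2r(1-3\varepsilon)\le2r_*+\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

### 5.4 Proof of Theorem 3.1

Each linear branch of $T_\theta$ maps onto $[0,1]$, so $T_\theta$ preserves Lebesgue measure. The branches have lengths between $1/(4(N+1))$ and $1/(N+1)$.

**Lemma 5.1.** *(i) For each polynomial $P$ of degree at most $q-2$ there is a polynomial $\tilde P$ of no larger degree, not depending on $\theta$, such that for all continuous $f$,*
$$
\int_0^1P(t)f(T_\theta(t))\,dt=\int_0^1\tilde P(s)f(s)\,ds .
$$

*(ii) Let $\theta$ be uniform on $[0,2\pi)$ and $1<p<2$. For almost every $t<N/(N+1)$, the variable $T_\theta(t)$ has a density $g(t,\cdot)$. Moreover $\iint g^p\le c_p$, where $c_p$ does not depend on $N$ or $q$.*

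*Proof.* Changing variables on each branch gives
$$
(N+1)\tilde P(s)=P\Big(\frac{N+s}{N+1}\Big)+\sum_{l<N}\Big\{a_lP\Big(\frac{l+a_ls}{N+1}\Big)+(1-a_l)P\Big(\frac{l+1-(1-a_l)s}{N+1}\Big)\Big\}.
$$
The summand is a polynomial of degree less than $q$ in each of $l$ and $a_l$. It is thus a combination of terms $l^de^{iu\theta}\omega^{\mathrm{ds}(l)}$, with $d<q$, $|u|<q$ and $\omega=e^{2\pi iu/q}$. For $u\ne0$, every factor on the right of
$$
\sum_{l<q^q}\omega^{\mathrm{ds}(l)}z^l=\prod_{v=0}^{q-1}\ \sum_{e=0}^{q-1}\big(\omega z^{q^v}\big)^e
$$
vanishes at $z=1$. So the weights $\omega^{\mathrm{ds}(l)}$, $l<q^q$, annihilate all polynomials in $l$ of degree less than $q$. This is Prouhet's identity. It also holds on each later block of length $q^q$, where the digit sum is shifted by a constant. Only the terms with $u=0$ survive, which proves (i).

For (ii), rescale one tent to $[0,1]$. Its apex $a$ has an arcsine density $\zeta$ on $[1/4,3/4]$, and $\zeta\in L_p$. On the rising branch $s=t/a$, which contributes $\zeta(t/s)\,t/s^2$ to $g(t,s)$. The integral of the $p$th power of this term is
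$$
\int_0^1s^{1-p}\,ds\int\{a\zeta(a)\}^p\,da<\infty .
$$
The falling branch is symmetric, and the tents have total length less than one. ∎

*Cells.* Put $B_j=b_1\cdots b_j$ and $h_j=\prod_{i\le j}\{b_i(N_i+1)\}^{-1}$. By (5),
$$
h_j=B_j^{-1/\alpha}\,j!\,e^{O(j)},\qquad\log B_j\asymp j^2. \tag{12}
$$
Iterating (6) $j$ times cuts $[0,1]$ into intervals $I$ with $4^{-j}h_j\le|I|\le h_j$. Over each $I$, the graph of $X$ is a copy of the graph of some $X_w$ with $|w|=j$. The copy is rescaled to a rectangle $I\times J$ with $|J|=1/B_j$, possibly with time reversed. We call this rectangle a *cell* of level $j$ with *label* $w$. The cells with label $w$, and their orientations, depend only on the $j$ angles attached to the proper prefixes of $w$.

*Proof of (a).* Suppose $4^{-j-1}h_{j+1}<|t-t'|\le4^{-j}h_j$. Then $t$ and $t'$ lie in equal or adjacent intervals of level $j$, so
$$
|X(t)-X(t')|\le2/B_j=2^{j+2}/B_{j+1}.
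$$
By (12), $|t-t'|^\alpha\ge B_{j+1}^{-1}\{(j+1)!\}^\alpha e^{-cj-c}$. The ratio of the two bounds is bounded in $j$.

*Proof of (b).* Let $u$ be uniform on $[0,1]$ and independent of the angles, and let $\nu_j$ be the law of $(u,X_w(u))$ for $|w|=j$. We first choose the lists so that every $\nu_j$ has a density. The argument is a moment recursion of the kind used for random cascades [9].

Draw all entries of all lists independently and uniformly from $[0,2\pi)$. For a depth $H$, define densities on $[0,1]^2$ by $f_H^H=1$ and, for $j\le H$,
$$
f^H_{j-1}(t,x)=\frac1{2b_j}\sum_{\theta\in\Theta_j}\tilde f_j\big(T_{j,\theta}(t),x\big),
$$
$$
\tilde f_j(s,x)=b_j\,f^H_j(\{b_js\},\{b_jx\})\,1\big(\lfloor b_js\rfloor=\lfloor b_jx\rfloor\big),
$$
where braces denote fractional parts. This is (6) with the value at depth $H$ replaced by an independent uniform variable. So, for any fixed lists, $f_j^H$ converges weakly to $\nu_j$ as $H\to\infty$. By induction, all these densities have two uniform marginals. Also $\|\tilde f_j\|_p^p=b_j^{p-1}\|f^H_j\|_p^p$.

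Fix $1<p<\min(2,1/\alpha)$. Independent copies $\xi_1,\dots,\xi_d$ of a variable $\xi\ge0$ satisfy
$$
\mathbb E\Big(\frac1d\sum_i\xi_i\Big)^p\le(\mathbb E\xi)^p+d^{1-p}\,\mathbb E\xi^p. \tag{13}
$$
To see this, bound $(\sum_i\xi_i)^p$ by $\sum_i\xi_i\{\xi_i^{p-1}+(\sum_{l\ne i}\xi_l)^{p-1}\}$ and apply Jensen's inequality.

Condition on the lists deeper than $j$, which determine $\tilde f_j$. For $t$ in a tent, apply (13) with $d=2b_j$ and $\xi=\tilde f_j(T_{j,\theta}(t),x)$. By Jensen's inequality, the uniform marginals and Lemma 5.1(ii), the first term integrates to
$$
\iint\Big(\int g(t,s)\tilde f_j(s,x)\,ds\Big)^pdt\,dx\le\iint g^p\le c_p .
$$
The second term integrates to at most $(2b_j)^{1-p}\|\tilde f_j\|_p^p$. The last branch, which is not random, contributes $\|\tilde f_j\|_p^p/(N_j+1)$. Altogether,
$$
\mathbb E\|f^H_{j-1}\|_p^p\le c_p+\Big(2^{1-p}+\frac{b_j^{p-1}}{N_j+1}\Big)\,\mathbb E\|f^H_j\|_p^p .
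$$
By (5), the coefficient tends to $2^{1-p}<1$. Hence $\sup_H\mathbb E\|f_j^H\|_p^p<\infty$ for each $j$. By Fatou's lemma, almost surely each sequence $(f_j^H)_H$ has a subsequence bounded in $L_p$. Its weak limit $\nu_j$ then has a density. Fix lists for which this holds for all $j$.

Now let $u_1,\dots,u_d$ be independent uniform times, independent of $X$. The maps $T_{j,\theta}$ preserve Lebesgue measure and each $b_j$ is even. So the labels of the level-$j$ cells over these times are independent and uniform on $\{0,1\}^j$. They are distinct with probability at least $1-d^22^{-j}$.

Condition on the angles $\theta_w$ with $|w|<j$ and on these cells. If the labels are distinct, the points $(u_i,X(u_i))$ are independent, and the law of each is an affine image of $\nu_j$. Thus the singular part of their unconditional joint law has mass at most $d^22^{-j}$ for every $j$, and so it vanishes. Disintegrating over $(u_1,\dots,u_d)$ proves (b).

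*Proof of (c).* Let $j$ be so large that $q_i\ge m+1$ for all $i>j$. We claim that, for every polynomial $P$ of degree less than $m$ and every continuous $f$,
$$
\int_0^1P(t)f(X_w(t))\,dt\quad\text{is the same for all }|w|=j\text{ and all values of the angles}. \tag{14}
$$
By (6) and Lemma 5.1(i), with $b=b_{j+1}$, this integral equals
$$
\frac1b\sum_{d<b}\int_0^1\tilde P\Big(\frac{d+s}b\Big)f\Big(\frac{d+X_{w\bar d}(s)}b\Big)\,ds .
$$
These are integrals of the same type at the next level. Downward induction proves (14) for the approximations of finite depth, and uniform convergence gives it in the limit. The same induction with $P=1$ shows that each $X_w$ preserves Lebesgue measure.

Let $\tilde X$ be obtained from $X$ by replacing every $\theta_w$ with $|w|\ge j$ by zero. The two curves have the same cells of level $j$. Let $F$ be smooth with compact support. On a cell $I\times J$, expand $F$ in $t$ to degree $m-1$ about an endpoint of $I$. By (14), the Taylor polynomial has the same integral along $X$ and $\tilde X$. The remainder at $(t,x)$ is at most
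$$
|I|^{m-1}\int_I|\partial_t^mF(t',x)|\,dt' .
$$
Over $I$, both curves have the constant occupation density $|I|B_j$ on $J$. The cells have total area $1/B_j$, so
$$
|\eta_F(X)-\eta_F(\tilde X)|\le2h_j^mB_j\sum_{\text{cells}}\iint_{I\times J}|\partial_t^mF|\le2h_j^mB_j^{1/2}\|F\| .
$$
Such $F$ are dense in $\mathcal H$, so $\|\mu_X-\mu_{\tilde X}\|^2\le4h_j^{2m}B_j$.

Write $\mu_{\tilde X}$ as a sum of $2^j$ terms, one for the cells of each label. Each term depends on only $j$ angles, so it takes at most $\prod_{i\le j}2b_i=2^jB_j$ values. Hence $\mu_{\tilde X}$ lies in a fixed subspace of dimension at most $k_j=4^jB_j$. By (8),
$$
k_j\,\rho_{2k_j}\le\sum_{k>k_j}\rho_k\le4h_j^{2m}B_j,\qquad\text{so}\qquad\rho_{2k_j}\le4h_j^{2m}.
$$
For $2k_j\le k<2k_{j+1}$ we have $\log k=\log B_j+O(j)$. Together with (12), this gives $\rho_k\le k^{-2m/\alpha+o(1)}$.

For the reverse inequality, (4) and the upper bound just proved give, for each $\varepsilon>0$,
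$$
ck^{1-2m/\alpha}\le\sum_{l>k}\rho_l\le k^{1+\varepsilon}\rho_k+k^{(1+\varepsilon)(1-2m/\alpha)+o(1)}.
$$
The last term is negligible, so $\rho_k\ge ck^{-2m/\alpha-\varepsilon}$. The statements about the risk follow from (3). ∎

### 5.5 Proof of Theorem 3.2

**Lemma 5.2.** *Let $0<\alpha<1$ and $s=1/\alpha$. There is an $\alpha$-Hölder function $\phi:[0,1]\to[0,1]$ such that, for all real $\xi$,*
$$
\sup_{0\le t\le1}\Big|\int_0^te^{i\xi\phi(u)}\,du\Big|\le c\,(1+|\xi|)^{-s}\log(2+|\xi|).
$$

*Proof.* We use the Besov space $\mathcal B=B^s_{1,\infty}$ on an interval or on $\mathbb R$. Its norm is $\|f\|_1$ plus the seminorm $\sup_{h>0}h^{-s}\|\Delta_h^{\lfloor s\rfloor+1}f\|_1$, with differences taken inside the domain. Since $s>1$, the following standard facts hold.

- Functions in $\mathcal B$ on an interval extend boundedly to $\mathbb R$ [6].
- $\mathcal B$ embeds in a Hölder space of some order $\beta>0$ [17].
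- Products, and composition with smooth functions, preserve bounded subsets of $\mathcal B$ on an interval [1, Section 2.8].

The definition also gives $|\hat f(\xi)|\le c|\xi|^{-s}\|f\|_{\mathcal B}$ on $\mathbb R$, by taking $h=\pi/|\xi|$.

Let $v(y)=\{y(1-y)\}_+^{s-1}$. Then $v\in\mathcal B$ on $\mathbb R$. Indeed, with $L=\lfloor s\rfloor+1$, the difference $\Delta_h^Lv$ is $O(h^{s-1})$ within $O(h)$ of $\{0,1\}$, and $O(h^Ld^{s-1-L})$ at a larger distance $d$.

For an interval $J$, let $A_J$ be the increasing affine map of $[0,1]$ onto $J$, and put $v_J=|J|^{s-1}v\circ A_J^{-1}$. Call $A_J(1/4)$ and $A_J(3/4)$ the *ports* of $J$.

*Step 1: one subdivision.* Fix $y,y'\in\{1/4,3/4\}$, and let $1/\delta$ be a large multiple of $16$. Walk in steps of size $\delta$ from $y$ down to $3/16$, then up to $13/16$, then down to $y'$. To a step between $x$ and $x+\delta$, assign the interval $[x-\delta/2,x+3\delta/2]$, whose ports are the ends of the step. At the first turn insert $[0,1/4]$, entered and left at $3/16$. At the second turn insert $[3/4,1]$, entered and left at $13/16$.

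This gives a finite sequence of intervals $J_l$, in which each exit port is the next entry port. The sum $\sum_lv_{J_l}$ is positive on $(0,1)$. The two inserted intervals contribute $\{x(1-4x)\}_+^{s-1}$ and its reflection, whose sum is strictly below $v$ on $(0,1)$. The other intervals lie in $[1/8,7/8]$ and contribute at most $6(2\delta)^{s-1}$ at any point. For small $\delta$ we therefore have
$$
v=e^\Psi\sum_lv_{J_l},\qquad\Psi\ge0. \tag{15}
$$
The function $\Psi$ extends smoothly to $[0,1/8]$ and $[7/8,1]$. On $[1/16,15/16]$ it is a difference of logarithms of positive functions in $\mathcal B$. Thus $\Psi\in\mathcal B$ on $[0,1]$. There are four such subdivisions, one for each pair $(y,y')$.

*Step 2: iteration.* A *piece* consists of an interval $J$, an entry port, an exit port, and a function
$$
g=v_J\exp(\psi\circ A_J^{-1}),\qquad\psi\in\mathcal B,\quad0\le\min_{[0,1]}\psi<\log2 .
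$$
Start with $J=[0,1]$, $\psi=0$ and any choice of ports.

Given a piece, transport the subdivision matching its ports by $A_J$. By (15), $g$ splits into terms of the same form on the intervals $A_J(J_l)$, with exponents $\psi_l=(\psi+\Psi)\circ A_{J_l}\ge0$. Divide the $l$th term into $\lfloor\exp(\min\psi_l)\rfloor$ equal parts, which restores the condition on the minimum. The first part keeps the entry and exit ports of its interval. The remaining parts are entered and left at the exit port. These parts, in order, are the children of the piece.

In generation $j$, every $\psi$ is a constant plus $\sum_{i\le j}\Psi_i\circ A_i$. Here each $\Psi_i$ is one of the four functions in (15), and $A_i$ is an affine self-map of $[0,1]$ with slope at most $4^{-i}$. The $i$th term has oscillation $O(4^{-i\beta})$ and seminorm $O(4^{-i(s-1)})$. Since the minimum of $\psi$ is bounded, all the $\psi$ lie in one bounded subset of $\mathcal B$. The functions $ve^\psi$, extended by zero, are then bounded in $\mathcal B$ on $\mathbb R$. After rescaling, uniformly over all pieces,
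$$
\int g\asymp|J|^s,\qquad|\hat g(\xi)|\le c|\xi|^{-s}. \tag{16}
$$
A child's interval has between $2\delta$ and $1/4$ times the length of its parent's. By (16), the number of children of a piece is bounded.

*Step 3: the path.* Give the initial piece the time interval $[0,\int v]$. Divide the time interval of each piece among its children, in order, giving each a duration equal to its mass. Define $\phi(t)$ as the common point of the nested intervals $J$ of the pieces containing $t$. This is consistent at division times, because adjacent pieces share a port, which passes to their last and first children respectively.

For $0<\ell<1$, the maximal pieces with $|J|\le\ell$ partition the time interval. Each has $|J|\ge2\delta\ell$, and so has duration at least $c\ell^s$. Thus $|t-t'|\le c\ell^s$ implies $|\phi(t)-\phi(t')|\le2\ell$. Hence $\phi$ is $\alpha$-Hölder.

The occupation density of $\phi$ during a piece is its function $g$. Indeed, $g$ is the sum of the functions of its descendants in any later generation. For each descendant, its function and the corresponding occupation measure have the same mass and are carried by the same interval. The lengths of these intervals tend to zero.

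Finally, $[0,t]$ is a union of boundedly many pieces from each of the first $j$ generations and a remainder of length $O(4^{-js})$. By (16), the integral in the lemma is $O(j|\xi|^{-s}+4^{-js})$. For $|\xi|\ge1$ choose $j\ge1$ with $4^j\asymp|\xi|$. For $|\xi|<1$ the bound is trivial. Rescaling time to $[0,1]$ completes the proof. ∎

We now prove the theorem. Put $r_*=m-1+1/\alpha$ and fix $0<r<r_*$. For smooth compactly supported $F$, write
$$
\eta_F(X)=f(Z),\qquad f(z)=\int_0^1F(t,z+\phi(t))\,dt .
$$
We claim that $\|f\|_{H^r(\mathbb R)}\le c\|F\|$. If $\alpha=1$, take $\phi=0$, and the claim is immediate.

If $\alpha<1$, take $\phi$ from Lemma 5.2. With Fourier transforms in the second variable,
$$
\hat f(\xi)=\int_0^1\hat F(t,\xi)e^{i\xi\phi(t)}\,dt .
$$
Integration by parts in $t$ gives
$$
|\hat f(\xi)|^2\le c\,\frac{\log^2(2+|\xi|)}{(1+|\xi|)^{2/\alpha}}\int_0^1\big(|\hat F(t,\xi)|^2+|\partial_t\hat F(t,\xi)|^2\big)\,dt .
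$$
Multiply by $(1+|\xi|)^{2r}$ and integrate. Since $r-1/\alpha<m-1$, the claim follows. It extends to all $F\in\mathcal H$ by density.

The numbers $\rho_k^{1/2}$ are the singular values of the map $F\mapsto f(Z)$ from $\mathcal H$ to $L_2(\mathbb P)$. For large $k$, put $T=\log k$. Multiply $f$ by a smooth cutoff equal to one on $[-T,T]$ and supported in $(-2T,2T)$. Keep the $2k+1$ lowest terms of its Fourier series on $[-2T,2T]$, and set the result to zero outside $[-T,T]$.

This is a linear approximation of rank at most $2k+1$. Its squared error on $\{|Z|\le T\}$ is at most $c(T/k)^{2r}\|F\|^2$. On the complement the squared error is at most $\kappa^2\mathbb P(|Z|>T)\|F\|^2$, which decays faster than every power of $k$. Therefore
$$
\rho_{2k+2}\le c\,(\log k/k)^{2r}.
$$
Letting $r\uparrow r_*$ gives $r(X)\ge r_*$. Theorem 2.3 gives the reverse inequality. ∎

### 5.6 Proof of Proposition 3.3

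Let $I_0$ be the interval in (A2). On $I_0\times\mathbb R$, the expected occupation measure of the graph has a nonzero density $p$. For $z$ in the interior of this strip, put $F_{z,h}=h^{-2}\varphi((\cdot-z)/h)$.

Each graph has area zero, so its occupation measure is singular. By the differentiation theorem for measures and Fubini's theorem, there is a point $z$ such that, as $h\to0$,
$$
\eta_{F_{z,h}}(X)\to0\quad\text{almost surely},\qquad\mathbb E\,\eta_{F_{z,h}}(X)\to p(z)\int\varphi\in(0,\infty).
$$
By Hölder's inequality, (7) implies $\mathbb E\eta_F^2\le c(\mathbb E|\eta_F|)^2$. The nonnegative variables $\eta_{F_{z,h}}(X)$ would then be bounded in $L_2$, and hence uniformly integrable. This contradicts the two limits. ∎
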